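\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\lr}{\leq_{\mathrm{LR}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\mesh}{mesh}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\title{Truncation inequalities and optimal nonparametric inference for multivariate likelihood ratio ordered distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we show that the multivariate likelihood ratio order is enough to make the ratio of two densities on $\R^d$ estimable at a uniform rate, and we find that rate. No smoothness, boundedness, support or tail conditions are imposed, and neither distribution needs to be positively dependent. By contrast, a monotone ratio alone allows no uniform rate when $d\geq2.$ The main tool is an inequality for one-sided truncations. It implies that cutting each variable into $k$ quantile groups changes the ratio, measured on the probability scale, by at most $5d/k$ in $L_1.$ A prior built from Dirichlet mixtures of truncations then gives a posterior that contracts at the minimax $L_1$ rate $N^{-1/(d+2)},$ with no logarithmic factor. For squared error and excess classification risk, the minimax rate is $N^{-1/d}$ when $d\geq3.$ We also prove that the Gini index of the best combination of the variables is at most the sum of their individual Gini indices. As a result, equality can be tested against the order with a sample size polynomial in $d.$
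\end{abstract}

\section{Introduction}

Suppose $F$ and $G$ are distributions on $\R^d$ with densities $f$ and $g$ relative to a $\sigma$-finite product measure. Write $x\wedge y$ and $x\vee y$ for the coordinatewise minimum and maximum. The multivariate likelihood ratio order $F\lr G$ is the requirement that
\begin{align}\label{order}
f(x)\,g(y)\leq f(x\wedge y)\,g(x\vee y),\qquad x,y\in\R^d.
\end{align}
When $d=1,$ this says that $f/g$ is decreasing. (All monotonicity in this article is weak and coordinatewise.) When $d\geq2,$ it is a stronger condition, which survives marginalization and conditioning on boxes. It has long been a basic tool in applied probability and statistical physics \citep{Holley,KR,Whitt,SS}.

For $d=1,$ \citet{Jauch} characterized the order by mixtures of one-sided truncations. They used the characterization to build a prior, proved weak posterior consistency, and proposed a test of $F=G.$ Their application concerns a biomarker $Z$ with distribution $F$ in patients without a disease ($D=0$) and $G$ in patients with it ($D=1$). If $q=\pr(D=1)\in(0,1),$ knowing the density ratio is the same as knowing
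\begin{align*}
\eta(z)=\pr(D=1\mid Z=z)=\frac{q\,g(z)}{(1-q)f(z)+q\,g(z)}.
\end{align*}
Diagnosis often rests on several biomarkers, so it is natural to ask whether the order still makes $\eta$ estimable when $Z$ is a vector.

There is an obstacle with no univariate counterpart. The data may lie near a set of mutually incomparable points, where monotonicity says nothing. Indeed, if we assume only a monotone ratio and the usual stochastic order, no estimator of $\eta$ has a smaller worst-case risk than a constant (Example \ref{ex:fail}). Our main finding is that \eqref{order} removes this obstacle. Each of $F$ and $G$ may concentrate near incomparable points, but their overlap cannot (Theorem \ref{thm:boundary}). From this we obtain the minimax rates for estimating $\eta$ over all ordered pairs with continuous margins (Theorems \ref{thm:posterior}--\ref{thm:lower}).

Nonparametric estimation under the likelihood ratio order has so far concentrated on scalar observations \citep{Dykstra,Yu,Westling,MD}. In several dimensions, the closest work concerns isotonic regression. \citet{HWCS} and \citet{Han} obtained the squared error rate $N^{-1/d},$ up to logarithms, for designs that are uniform on a cube or comparable to uniform. \citet{Han} also noted that the logarithms can be removed for bounded errors and $d\geq3.$ \citet{WG} obtained the $L_1$ rate $N^{-1/(d+2)}$ for a projected posterior when the design density on the cube is bounded. These results do not assume \eqref{order}, but their design conditions are restrictive. Correlated normal variables violate them even after the margins are made uniform. We are not aware of an earlier uniform rate under \eqref{order} for any $d\geq2.$

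Section \ref{sec:trunc} presents the inequalities, Section \ref{sec:est} treats estimation, and Section \ref{sec:test} treats the testing problem. The supplementary material contains the proofs.

\section{The truncation inequalities}\label{sec:trunc}

\subsection{Overview}

We begin by asking what becomes of the mixture representations in $d$ dimensions, and then state the two inequalities behind our estimation results. Throughout, $\mu_0=(1-q)F,$ $\mu_1=qG,$ and $H=\mu_0+\mu_1$ is the pooled distribution. A set is an upper set if its indicator is increasing, and a lower set if its complement is an upper set.

We rely on the four functions theorem of \citet{AD}, in the version for product measures given by \citet[Theorem 2.1]{KR}. Under \eqref{order}, it gives
\begin{align}\label{ff}
F(A)\,G(B)\leq F(A')\,G(B')
\end{align}
for all measurable sets such that $x\wedge y\in A'$ and $x\vee y\in B'$ whenever $x\in A$ and $y\in B.$

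\subsection{Mixtures of truncations}

The order does not force positive dependence within either distribution.

\begin{example}
Let $F$ be any mixture of $\mathrm{Normal}(m,I)$ distributions with $m\leq0,$ and let $G$ be any such mixture with $m\geq0.$ Each pair of components satisfies \eqref{order}, and \eqref{order} is linear in $f$ and in $g.$ Hence $F\lr G.$ If a disease has two subtypes, each raising a different biomarker, those biomarkers are negatively correlated under $G.$
\end{example}

Applying \eqref{order} to comparable points shows that $\eta$ is increasing on $\{f+g>0\}.$ Because $\eta=\int_0^1 1_{\{\eta>t\}}\,dt,$ the distribution $G$ is a mixture of truncations of $H$ to upper sets, and $F$ is a mixture of truncations of $H$ to lower sets. This is the most direct analogue of the representations of \citet{Jauch}, but it is too weak for inference.

\begin{example}\label{ex:fail}
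Let $d=2$ and $q=1/2.$ Place $K$ open squares of side $1/K$ along the antidiagonal of the unit square. Within each, place $K$ open subsquares of side $1/K^2$ along the diagonal. Given $s_1,\ldots,s_K\in\{1,\ldots,K-1\},$ let $F$ be uniform on the union over $i$ of subsquare $s_i$ of square $i,$ and let $G$ be its translate by $(K^{-2},K^{-2}).$ Then $G$ is stochastically larger than $F.$ Points of different squares are incomparable, so $\eta$ is the indicator of an upper set.

Draw the $s_i$ independently and uniformly, and let $K\to\infty$ with the sample size fixed. With probability tending to one, a new observation falls in a square containing no data, and not in its first or last subsquare. Given the data and its position, its label is then a fair coin. Thus every estimator has $\sup E\int|\hat\eta-\eta|\,dH\geq1/2$ over these pairs, which is the risk of $\hat\eta\equiv1/2.$
\end{example}

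On a finite grid, the full order corresponds to truncating one coordinate at a time. The next proposition combines Theorems 2.1 and 2.2 of \citet{Jauch} with the familiar local form of Holley's condition \citep[Chapter 2]{Grimmett}. It serves as an interpretation of \eqref{order} and is not needed later. We write $f_j(\cdot\mid z)$ for the conditional mass function of the $j$th coordinate given the preceding ones, and we count a distribution as a truncation of itself.

\begin{proposition}\label{prop:mixture}
Let $f$ and $g$ be positive mass functions on $\{1,\ldots,k\}^d.$ Then $F\lr G$ if and only if, for every ordering of the coordinates, there are positive mass functions $r_j(\cdot\mid z)$ such that
\begin{enumerate}
\item[(i)] $r_j(\cdot\mid z)\lr r_j(\cdot\mid z')$ whenever $z\leq z';$
\item[(ii)] $f_j(\cdot\mid z)$ is a mixture of truncations of $r_j(\cdot\mid z)$ to lower sets, and $g_j(\cdot\mid z)$ is a mixture of its truncations to upper sets.
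\end{enumerate}
\end{proposition}

\subsection{Boundaries and grouping}

A grid $\cP$ is obtained by cutting each axis $j$ into consecutive intervals $I_{j,1},\ldots,I_{j,k}.$ We identify its cells with the points $c\in\{1,\ldots,k\}^d$ and define
\begin{align*}
\mesh(\cP)=\sum_{j=1}^d M_j,\qquad M_j=\max_s H\{z:z_j\in I_{j,s}\}.
\end{align*}
The mesh depends only on the univariate margins of $H.$ It equals $d/k$ when they are continuous and are cut at their quantiles. The boundary of an upper set $A$ of cells is $\partial A=\{c\in A:c-\one\notin A\},$ where $\one=(1,\ldots,1).$

A boundary can carry nearly all the mass of $F,$ or of $G,$ however small the mesh. The first theorem says that it carries little of their overlap.

\begin{theorem}[Boundary inequality]\label{thm:boundary}
If $F\lr G,$ then for every grid $\cP$ and every upper set $A$ of its cells,
\begin{align*}
\sum_{c\in\partial A}\{\mu_0(c)\,\mu_1(c)\}^{1/2}\leq\frac{\pi}{2}\mesh(\cP).
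\end{align*}
\end{theorem}

The proof moves through the grid one slab at a time. In each slab, we truncate $F$ to the part below the boundary and $G$ to the part above it, and regard the two remaining masses as a point in the plane. Overlap on the boundary turns this point counterclockwise. The order prevents it from turning back between slabs, and it can turn through only one right angle in total.

Let $\eta_\cP$ be the step function equal to $\eta_c=\mu_1(c)/H(c)$ on each cell of positive mass. It is the probability of disease given the grouped biomarkers.

\begin{theorem}[Grouping inequality]\label{thm:group}
If $F\lr G,$ then for every grid $\cP,$
\begin{align*}
\int|\eta-\eta_\cP|\,dH\leq\frac{\pi^2}{2}\mesh(\cP).
\end{align*}
\end{theorem}

Thus a contingency table is almost sufficient, uniformly over ordered pairs. To see this, take $q=1/2$ and replace an observation by a fresh draw from $H$ restricted to its cell. This moves each of $F$ and $G$ by exactly $\int|\eta-\eta_\cP|\,dH$ in total variation, which is less than $5d/k$ for the quantile grid.

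\section{The estimation problem}\label{sec:est}

\subsection{Overview}

We now turn the inequalities into rates. As in the consistency theory of \citet{Jauch}, the data are independent copies $(Z_1,D_1),\ldots,(Z_N,D_N)$ of $(Z,D).$ Two samples of fixed sizes $n$ and $m$ reduce to this case, with $q=1/2$ and $N=\min(n,m),$ by tossing a fair coin $N$ times to decide which sample to read next. Let $\mathrm{LR}(\R^d)$ be the set of all pairs with $F\lr G$ and continuous univariate distribution functions. The letter $C$ denotes universal constants, which may change from line to line.

\subsection{A prior from Dirichlet mixtures of truncations}

The empirical grid of order $k$ cuts each axis at the pooled order statistics of ranks $\lceil sN/k\rceil,$ $s=1,\ldots,k-1,$ with intervals closed on the right. It does not use the labels. Let $p=k^d.$ Choose a chain $\emptyset=A_0\subset A_1\subset\cdots\subset A_p$ of upper sets of cells, with $|A_i|=i,$ uniformly at random. Independently of the chain, draw $(w_0,\ldots,w_p)\sim\mathrm{Dirichlet}(1,\ldots,1).$ Our model for $\eta$ is
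\begin{align*}
\theta=\sum_{i=0}^p w_i\,1_{A_i}.
\end{align*}
This prior is the uniform distribution on the polytope $\Theta$ of increasing vectors in $[0,1]^p,$ because the chains index a triangulation of $\Theta$ into simplices of equal volume \citep{Stanley}.

The posterior $\Pi_N$ is formed from the likelihood of the labels given $Z_1,\ldots,Z_N.$ If cell $c$ holds $N_c$ observations, $S_c$ of which have $D_i=1,$ then $\Pi_N$ has the log-concave density proportional to $\prod_c\theta_c^{S_c}(1-\theta_c)^{N_c-S_c}$ on $\Theta.$ The prior enforces only a monotone ratio. The order \eqref{order} is an assumption about the truth.

\subsection{Posterior contraction}

\begin{theorem}[$L_1$ loss]\label{thm:posterior}
Let $d\geq1$ and $k=\lfloor N^{1/(d+2)}\rfloor.$ For every $(F,G)\in\mathrm{LR}(\R^d),$ every $q$ and every $N,$
\begin{align*}
E\int_\Theta\left(\int|\theta-\eta|\,dH\right)\Pi_N(d\theta)\leq C\,d\,N^{-1/(d+2)}.
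\end{align*}
\end{theorem}

By Markov's inequality, the posterior contracts at this rate uniformly over $\mathrm{LR}(\R^d).$ By Jensen's inequality, the posterior mean $\bar\theta$ obeys the same bound. The theorem also reduces the estimation of two ordered densities to the estimation of one unconstrained density. If $\hat h$ is any estimate of the density $h$ of $H,$ then $\bar\theta\hat h$ and $(1-\bar\theta)\hat h$ have a monotone ratio. They estimate $qg$ and $(1-q)f,$ each with $L_1$ error at most $\|\hat h-h\|_1+\int|\bar\theta-\eta|\,dH.$

\subsection{Classification and squared error}

Suppose a false positive costs $t\in[0,1]$ and a false negative costs $1-t.$ The rule that diagnoses disease on a set $A$ has risk $R_t(A)=t\mu_0(A)+(1-t)\mu_1(A^c),$ and the smallest possible risk is $R_t^*=R_t(\{\eta>t\}).$ The function $t\mapsto R_t^*$ determines the optimal receiver operating characteristic curve.

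These quantities call for a finer grid. Suppose for convenience that there are $2N$ observations. Use the first $N$ to form the empirical grid of order $k,$ where $k$ is the largest power of two with $k^d\leq N.$ Use the other $N$ to compute a maximizer $\hat\theta$ of the likelihood over $\Theta,$ which is an isotonic regression, and the empirical risk $\hat R_t.$ Put $\hat A_t=\{\hat\theta>t\}.$

\begin{theorem}[Classification and squared loss]\label{thm:class}
Let $N\geq2.$ Set $\rho_N=N^{-1/d}$ if $d\geq3$ and $\rho_N=N^{-1/2}\log N$ if $d=2.$ For every $(F,G)\in\mathrm{LR}(\R^d)$ and all $q$ and $t,$ each of
\begin{align*}
E\{R_t(\hat A_t)\}-R_t^*,\qquad E|\hat R_t(\hat A_t)-R_t^*|,\qquad E\int(\hat\theta-\eta)^2\,dH
\end{align*}
is at most $C\,d\,\rho_N.$
\end{theorem}

The second bound and Markov's inequality give shrinking two-sided confidence intervals for $R_t^*$ that are valid over the whole class. Data can therefore certify that no function of the biomarkers, however irregular, is much better than the fitted rule.

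\subsection{Optimality}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $q=1/2.$ There is $c_d>0,$ depending only on $d,$ such that every estimator $\hat\eta$ based on $N$ observations satisfies
\begin{align*}
\sup_{\mathrm{LR}(\R^d)}E\int|\hat\eta-\eta|\,dH\geq c_dN^{-1/(d+2)}.
\end{align*}
If $d\geq2,$ every estimator $\hat\eta$ and every rule $\hat A$ also satisfy
\begin{align*}
\sup_{\mathrm{LR}(\R^d)}E\int(\hat\eta-\eta)^2\,dH\geq c_dN^{-1/d},\qquad
\sup_{\mathrm{LR}(\R^d)}\bigl[E\{R_{1/2}(\hat A)\}-R_{1/2}^*\bigr]\geq c_dN^{-1/d}.
\end{align*}
\end{theorem}

The upper and lower bounds have the same order in $N,$ except for the logarithm in Theorem \ref{thm:class} when $d=2.$ The lower bounds use only pairs with $G$ uniform on the cube and $1/2\leq f\leq3/2.$ Up to that logarithm and constants depending on $d,$ the whole class $\mathrm{LR}(\R^d)$ is thus no harder than these regular pairs.

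\section{The testing problem}\label{sec:test}

The estimation rates deteriorate quickly with $d.$ Testing $H_0:F=G$ against the order is much easier. Let $X\sim F$ and $Y\sim G$ be independent. The Gini index of a measurable score $s:\R^d\to\R$ is $\gamma(s)=E\sign\{s(Y)-s(X)\},$ which is twice the area under its receiver operating characteristic curve, minus one. Let $\gamma_j=E\sign(Y_j-X_j)$ be the index of the $j$th biomarker, and let $\TV$ denote total variation distance. Ties are allowed in this section.

\begin{theorem}[Subadditivity]\label{thm:gini}
If $F\lr G,$ then
\begin{align*}
\TV(F,G)\leq\sup_s\gamma(s)\leq\gamma_1+\cdots+\gamma_d.
\end{align*}
\end{theorem}

The constant one is best possible for every $d.$ If $X=0$ and the $Y_j$ are independent $\mathrm{Bernoulli}(\delta)$ variables, the outer terms are $1-(1-\delta)^d$ and $d\delta,$ whose ratio tends to one as $\delta\to0.$ For binary variables, the bound on $\TV$ already follows from the usual stochastic order by coupling. For continuous variables it does not: the pairs of Example \ref{ex:fail} have $\TV=1$ and $\gamma_1=\gamma_2=1/K.$ The proof conditions on $(X\wedge Y,X\vee Y),$ a duplication device from the theory of spin systems \citep{Lebowitz,BG}.

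Given $n$ independent copies of $(X,Y),$ let $W_i=\sum_j\sign(Y_{ij}-X_{ij}).$ Reject $H_0$ when
\begin{align*}
\sum_{i=1}^nW_i>\Bigl\{2\log(1/\alpha)\sum_{i=1}^nW_i^2\Bigr\}^{1/2}.
\end{align*}
This is a paired form of the rank-sum test of \citet{OBrien}.

\begin{corollary}\label{cor:test}
The test has level $\alpha$ whenever $F=G.$ If $F\lr G$ and $\TV(F,G)\geq\epsilon,$ its power is at least $1-\beta$ as soon as $n\geq C_{\alpha,\beta}\{1+\mathrm{var}(W_1)/\epsilon^2\},$ where $C_{\alpha,\beta}$ depends only on $\alpha$ and $\beta.$
\end{corollary}

Since $|W_1|\leq d,$ a sample of order $d^2/\epsilon^2$ always suffices. A sample of order $d/\epsilon^2$ suffices if the covariance matrix of the $d$ signs has bounded eigenvalues. \citet{RS} studied the special case in which one distribution is known to be uniform on $\{0,1\}^d.$ They showed that, for fixed small $\epsilon$ and up to logarithms, order $d$ observations are then necessary and sufficient. We have not determined where between $d$ and $d^2$ the worst case lies when both distributions are unknown.

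\section{Connections to other statistical problems}

Theorem \ref{thm:group} makes total variation continuous under weak convergence within $\mathrm{LR}(\R^d).$ Suppose the distribution functions of two pairs in this class differ by at most $\delta\leq1.$ Take $q=1/2$ and use the quantile grid of the first pair with $k=\lceil\delta^{-1/d}\rceil.$ For either pair, the mesh is at most $d(1/k+2\delta),$ and grouping changes $\TV(F,G)=\int|2\eta-1|\,dH$ by at most $\pi^2$ times the mesh. The grouped distance is the maximum of $G(A)-F(A)$ over upper sets of cells. Each such set is a disjoint union of at most $k^{d-1}$ boxes, and the probability of a box changes by at most $2^d\delta$ between the pairs. Their total variation distances therefore differ by $O_d(\delta^{1/d}).$ So for any prior on $\mathrm{LR}(\R^d),$ weak posterior consistency at a pair in this class implies consistency for $\TV(F,G).$

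The results also cover several ordered groups. If $D$ is an ordinal disease stage and the distributions of $Z$ given $D$ are pairwise ordered, bilinearity shows that the distributions given $D\leq i$ and given $D>i$ are ordered as well. Each $\pr(D>i\mid Z=z)$ can then be estimated at the rates of Section \ref{sec:est}, whatever the number of stages.

\clearpage
\begin{center}
{\LARGE\textbf{Supplementary material}}
\end{center}

\section*{Proof of Proposition \ref{prop:mixture}}

By Theorems 2.1 and 2.2 of \citet{Jauch}, condition (ii) holds if and only if $f_j(\cdot\mid z)/r_j(\cdot\mid z)$ is decreasing and $g_j(\cdot\mid z)/r_j(\cdot\mid z)$ is increasing. Let $e_j$ denote the $j$th unit vector.

\subsection*{The forward direction}

Let $x\leq y$ be values of the first $j-1$ coordinates. Apply \eqref{ff} to the sets on which the first $j$ coordinates equal $(x,t+1)$ and $(y,t).$ This gives
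\begin{align*}
\frac{f_j(t+1\mid x)}{f_j(t\mid x)}\leq\frac{g_j(t+1\mid y)}{g_j(t\mid y)}.
\end{align*}
Define $r_j(\cdot\mid z)$ by letting $r_j(t+1\mid z)/r_j(t\mid z)$ be the maximum of the left side over $x\leq z.$ This ratio is increasing in $z,$ which is (i). It lies between the corresponding ratios of $f_j(\cdot\mid z)$ and $g_j(\cdot\mid z),$ which is (ii).

\subsection*{The backward direction}

An ordering that puts coordinate $j$ last yields $f(u+e_j)/f(u)\leq g(v+e_j)/g(v)$ whenever $u\leq v$ and $u_j=v_j<k.$ Move $u$ from $x\wedge y$ to $x,$ and $v$ from $y$ to $x\vee y,$ by the same unit steps. The inequality applies at each step, and the product of these inequalities is \eqref{order}.

\section*{Proof of Theorem \ref{thm:boundary}}

\subsection*{One direction}

We first show that every upper set $B$ of cells satisfies
\begin{align}\label{edge}
\sum_{c\in B,\ c-e_j\notin B}\{\mu_0(c)\mu_1(c)\}^{1/2}\leq\frac{\pi}{2}M_j.
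\end{align}
Take $j=1.$ Let $B_s=\{c':(s,c')\in B\}$ and $B_0=\emptyset.$ These sections are upper sets in the other $d-1$ coordinates, and they increase with $s.$ Define the truncated masses
\begin{align*}
a_s&=\mu_0(\{s\}\times B_s^c), & b_s&=\mu_1(\{s\}\times B_s),\\
a_s^-&=\mu_0(\{s\}\times B_{s-1}^c), & b_s^-&=\mu_1(\{s\}\times B_{s-1}).
\end{align*}
The cells in \eqref{edge} with first index $s$ form the set $\{s\}\times(B_s\setminus B_{s-1}).$ Its $\mu_0$-mass is $\alpha_s=a_s^--a_s$ and its $\mu_1$-mass is $\beta_s=b_s-b_s^-.$ By the Cauchy--Schwarz inequality, it suffices to bound $\sum_s(\alpha_s\beta_s)^{1/2}.$ Call $s$ active if $\alpha_s\beta_s>0.$

For $a,b\geq0,$ not both zero, put $\omega(a,b)=\arcsin\sqrt{b/(a+b)}\in[0,\pi/2].$ If $s$ is active, consider the segment $(a,b)=(a_s^--\tau\alpha_s,\,b_s^-+\tau\beta_s),$ $0\leq\tau\leq1.$ It avoids the origin and has $a,b>0$ for $0<\tau<1.$ Also $a+b\leq a_s^-+b_s\leq M_1.$ By the inequality of arithmetic and geometric means,
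\begin{align*}
\frac{d\omega}{d\tau}=\frac{a\beta_s+b\alpha_s}{2(ab)^{1/2}(a+b)}\geq\frac{(\alpha_s\beta_s)^{1/2}}{M_1}.
\end{align*}
Integration gives
\begin{align}\label{within}
(\alpha_s\beta_s)^{1/2}\leq M_1\{\omega(a_s,b_s)-\omega(a_s^-,b_s^-)\}.
\end{align}

Now let $s<t$ be active, so that $B_s\subseteq B_{t-1}.$ Take $x$ in $\{t\}\times B_{t-1}^c$ and $y$ in $\{s\}\times B_s.$ Because $B_{t-1}^c$ is a lower set contained in $B_s^c,$ the point $x\wedge y$ lies in $\{s\}\times B_s^c.$ Because $B_s$ is an upper set contained in $B_{t-1},$ the point $x\vee y$ lies in $\{t\}\times B_{t-1}.$ By \eqref{ff}, $a_t^-b_s\leq a_sb_t^-,$ which is equivalent to
\begin{align*}
\omega(a_s,b_s)\leq\omega(a_t^-,b_t^-).
\end{align*}
The intervals $[\omega(a_s^-,b_s^-),\omega(a_s,b_s)]$ for active $s$ therefore have disjoint interiors, and their total length is at most $\pi/2.$ Summing \eqref{within} proves \eqref{edge}.

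\subsection*{All directions}

Put $A^0=A,$ and let $A^j$ be the set of cells $c$ with $c-e_j\in A^{j-1}.$ These are upper sets with $A^0\supseteq\cdots\supseteq A^d=\{c:c-\one\in A\}.$ Thus $\partial A$ is the union of the sets $A^{j-1}\setminus A^j.$ Apply \eqref{edge} to $B=A^{j-1}$ in direction $j,$ and sum over $j.$

\section*{Proof of Theorem \ref{thm:group}}

The function $\varphi=\arcsin\sqrt\eta$ is increasing on $S=\{f+g>0\}.$ For a cell with $H(c)>0,$ let $l_c$ and $u_c$ be the infimum and supremum of $\varphi$ on $c\cap S.$ For $t\in[0,\pi/2],$ let $A_t$ be the smallest upper set of cells that covers $S\cap\{\varphi>t\}.$

Suppose $l_c<t<u_c.$ Then $c\in A_t.$ If $c-\one$ were also in $A_t,$ some $x\in S$ with $\varphi(x)>t$ would lie in a cell $c'\leq c-\one.$ That point would be below every point of $c,$ contradicting $l_c<t.$ Hence $c\in\partial A_t.$ Integrating Theorem \ref{thm:boundary} over $t$ gives
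\begin{align}\label{osc}
\sum_c(u_c-l_c)\{\mu_0(c)\mu_1(c)\}^{1/2}\leq\frac{\pi^2}{4}\mesh(\cP).
\end{align}

Let $\phi$ and $\phi'$ be the values of $\varphi$ at two independent draws from $H(\cdot\mid c),$ so that $E\sin^2\phi=\eta_c.$ Using $\sin^2\phi-\sin^2\phi'=\sin(\phi-\phi')\sin(\phi+\phi'),$ we find
\begin{align*}
E|\sin^2\phi-\eta_c|&\leq E|\sin^2\phi-\sin^2\phi'|\leq(u_c-l_c)\,E\sin(\phi+\phi')\\
&=2(u_c-l_c)\,E\sin\phi\;E\cos\phi\leq2(u_c-l_c)\{\eta_c(1-\eta_c)\}^{1/2}.
\end{align*}
Multiply by $H(c)$ and sum over $c.$ Since $H(c)\{\eta_c(1-\eta_c)\}^{1/2}=\{\mu_0(c)\mu_1(c)\}^{1/2},$ the theorem follows from \eqref{osc}.

\section*{Proof of Theorem \ref{thm:posterior}}

\subsection*{Preliminaries}

The following facts are also used in the next proof. First, every interval of the empirical grid has empirical mass at most $1/k+1/N.$ By the Dvoretzky--Kiefer--Wolfowitz inequality, applied to each margin,
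\begin{align}\label{meshbound}
E\mesh(\cP)\leq Cd/k\qquad\text{whenever }k^2\leq N.
\end{align}

Second, an increasing $[0,1]$-valued function on some of the cells extends to an element of $\Theta.$ At a cell $c,$ take its largest value at cells $c'\leq c,$ or zero if there is none. By \eqref{ff}, $\eta_c$ is increasing over the cells of positive mass, and we extend it in this way. Then $\mu_1(c)=\eta_cH(c)$ for every cell.

Third, on the occupied cells, any maximizer $\hat\theta\in\Theta$ of the likelihood equals the isotonic regression of $S_c/N_c$ with weights $N_c.$ It has two standard properties \citep[Chapter 1]{RWD}:
\begin{enumerate}
\item[(a)] $\sum_cN_c|\hat\theta_c-\vartheta_c|\leq\sum_c|S_c-N_c\vartheta_c|$ for every $\vartheta\in\Theta;$
\item[(b)] $\{\hat\theta>t\}$ maximizes $\sum_{c\in A}(S_c-tN_c)$ over upper sets $A.$
\end{enumerate}

The theorem is trivial when $k=1,$ so assume $k\geq2.$

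\subsection*{The sampling error}

Let $\hat\mu_0$ and $\hat\mu_1$ be the empirical versions of $\mu_0$ and $\mu_1,$ and put $\Delta=\sum_{i=0}^1\sum_c|\hat\mu_i(c)-\mu_i(c)|.$ The grid is random, so we bound $\Delta$ by $2\sum_i\sup_{B\in\mathcal B}|\hat\mu_i(B)-\mu_i(B)|.$ Here $\mathcal B$ consists of all unions of cells of all grids of order $k.$

Suppose $\mathcal B$ shatters $V$ points. On each axis, the cuts can group the points in at most $\binom{V+k}{k}\leq\{e(1+V/k)\}^k$ ways. Hence $2^V\leq2^{k^d}\{e(1+V/k)\}^{dk}.$ With $v=V/k,$ this gives
\begin{align*}
v\leq k^{d-1}+d\log_2\{e(1+v)\}\leq k^{d-1}+v/2+Cd^2.
\end{align*}
As $d^2\leq Ck^{d-1},$ we conclude that $V\leq Cp.$ For a class of Vapnik--Chervonenkis dimension $V,$ the expected uniform deviation is at most $C(V/N)^{1/2}$ \citep[Chapters 3 and 4]{DL}. Therefore $E\Delta\leq C(p/N)^{1/2}.$

For every cell,
\begin{align*}
(S_c-N_c\eta_c)/N=(1-\eta_c)(\hat\mu_1-\mu_1)(c)-\eta_c(\hat\mu_0-\mu_0)(c).
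\end{align*}
Property (a) then gives $\sum_c(N_c/N)|\hat\theta_c-\eta_c|\leq\Delta.$ Also $\sum_c|H(c)-N_c/N|\leq\Delta.$ By the triangle and Cauchy--Schwarz inequalities, every $\theta\in\Theta$ satisfies
\begin{align}\label{split}
\int|\theta-\eta_\cP|\,dH\leq2\Delta+\{2Q(\theta)/N\}^{1/2},\qquad Q(\theta)=\frac12\sum_cN_c(\theta_c-\hat\theta_c)^2.
\end{align}

\subsection*{The posterior spread}

Let $\Lambda(\theta)\geq0$ be the log likelihood at $\hat\theta$ minus the log likelihood at $\theta.$ It is a sum of functions of the individual $\theta_c,$ with second derivatives at least $N_c.$ Thus $\Lambda-Q$ is convex, and for $0<s<1,$
\begin{align*}
0\leq\Lambda\{\hat\theta+s(\theta-\hat\theta)\}\leq s\Lambda(\theta)-s(1-s)Q(\theta).
\end{align*}
Dividing by $s$ and letting $s\downarrow0$ shows that $Q\leq\Lambda.$ Taking $s=1/2$ and changing variables shows that
\begin{align*}
\int_\Theta e^{-\Lambda(\theta)/2}\,d\theta\leq\int_\Theta e^{-\Lambda\{(\theta+\hat\theta)/2\}}\,d\theta\leq2^p\int_\Theta e^{-\Lambda(\theta)}\,d\theta.
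\end{align*}
In other words, $\int e^{\Lambda/2}\,d\Pi_N\leq2^p.$ By Jensen's inequality, $\int Q\,d\Pi_N\leq\int\Lambda\,d\Pi_N\leq2p.$ Bounds of this kind are well known for log-concave densities \citep{BM}.

By \eqref{split}, Theorem \ref{thm:group} and \eqref{meshbound}, the quantity in the theorem is at most $C\{(k^d/N)^{1/2}+d/k\}.$ Our choice of $k$ gives $(k^d/N)^{1/2}\leq1/k\leq2N^{-1/(d+2)},$ which completes the proof.

\section*{Proof of Theorem \ref{thm:class}}

Write $k=2^L.$ The result is trivial if $L=0,$ so assume $L\geq1.$ Until the last paragraph we condition on the first half of the data, so that $\cP$ is fixed. Let $\PN$ and $P$ denote the average over the second half and the expectation under the law of $(Z,D).$ Let $\mathcal A$ be the family of upper sets of cells, and define
\begin{align*}
\kappa=k\mesh(\cP)\geq1,\qquad\xi=D-\eta_\cP(Z),\qquad\Xi=\max_{A\in\mathcal A}|\PN(\xi1_A)|.
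\end{align*}
An upper set of $\{1,\ldots,r\}^d$ is determined by $r^{d-2}$ planar sections, each bounded by one of $\binom{2r}{r}\leq4^r$ lattice paths. So there are at most $4^{r^{d-1}}$ upper sets.

\subsection*{The noise}

We chain over upper sets, as in \citet{Han}. Theorem \ref{thm:boundary} takes the place of a condition on the design.

For $0\leq l\leq L,$ let $\cP_l$ be the grid of order $2^l$ obtained by merging blocks of $2^{L-l}$ consecutive intervals. Then $\mesh(\cP_l)\leq2^{-l}\kappa.$ For $A\in\mathcal A,$ let $A_l$ be the union of the cells of $\cP_l$ contained in $A.$ It is an upper set, $A_L=A,$ and $A_{l-1}$ is a subset of $A_l$ determined by $A_l.$ The set $A_l\setminus A_{l-1}$ thus takes at most $4^{2^{l(d-1)}}$ values as $A$ varies.

Let $B$ be the upper set of cells of $\cP_{l-1}$ that meet $A.$ If $c-\one\in B,$ then $c\subseteq A.$ Hence $A_l\setminus A_{l-1}$ is covered by $\partial B.$ The variable $\xi$ has mean zero on every cell of $\cP.$ For a cell $c$ of the coarser grid $\cP_{l-1},$ the law of total variance gives
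\begin{align*}
P(\xi^21_c)\leq H(c)\,\mathrm{var}(D\mid Z\in c)=\frac{\mu_0(c)\mu_1(c)}{H(c)}\leq\frac12\{\mu_0(c)\mu_1(c)\}^{1/2}.
\end{align*}
By Theorem \ref{thm:boundary}, $\xi1_{A_l\setminus A_{l-1}}$ is centered with variance at most $C2^{-l}\kappa.$

For $J$ centered variables bounded by one, with variances at most $v,$ the largest absolute sample mean has expectation at most $C[\{v\log(2J)/N\}^{1/2}+\log(2J)/N]$ \citep[Lemmas 2.2.9 and 2.2.10]{VW}. Since $A_0$ is either empty or all of $\R^d,$
\begin{align*}
E\,\Xi\leq N^{-1/2}+C\sum_{l=1}^L\left[\left\{\frac{\kappa\,2^{l(d-2)}}{N}\right\}^{1/2}+\frac{2^{l(d-1)}}{N}\right].
\end{align*}
Because $k^d\leq N,$ this is at most $C\kappa/k$ when $d\geq3$ and at most $C\kappa L/k$ when $d=2.$

\subsection*{The three losses}

Let $A^*=\{\eta_\cP>t\}\in\mathcal A.$ From $R_t(A)=(1-t)q-\int_A(\eta-t)\,dH,$ we get
\begin{align}\label{regret}
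R_t(A)-R_t^*=\int_{A\triangle\{\eta>t\}}|\eta-t|\,dH.
\end{align}
On $A^*\triangle\{\eta>t\}$ we have $|\eta-t|\leq|\eta-\eta_\cP|.$ Theorem \ref{thm:group} therefore gives $0\leq R_t(A^*)-R_t^*\leq5\kappa/k.$

For $A\in\mathcal A,$ the function $u_A=(\eta_\cP-t)(1_{A^*}-1_A)$ takes values in $[0,1],$ and $Pu_A=R_t(A)-R_t(A^*).$ By property (b), $\hat A_t$ minimizes $\hat R_t$ over $\mathcal A,$ so
\begin{align*}
0\leq\hat R_t(A^*)-\hat R_t(\hat A_t)=\PN\{\xi(1_{\hat A_t}-1_{A^*})\}-\PN u_{\hat A_t}.
\end{align*}
It follows that $\PN u_{\hat A_t}$ and $\hat R_t(A^*)-\hat R_t(\hat A_t)$ both lie in $[0,2\Xi].$

Since $e^{-u}\leq1-u/2$ on $[0,1],$ we have $E\exp\{N(Pu_A/2-\PN u_A)\}\leq1$ for each $A.$ Summing over $A$ and applying Jensen's inequality,
\begin{align*}
E\max_{A\in\mathcal A}(Pu_A-2\PN u_A)\leq\frac{2\log|\mathcal A|}{N}\leq\frac Ck.
\end{align*}
Together with $E|\hat R_t(A^*)-R_t(A^*)|\leq N^{-1/2},$ these bounds yield
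\begin{align*}
E\{R_t(\hat A_t)\}-R_t^*&\leq4E\,\Xi+C\kappa/k,\\
E|\hat R_t(\hat A_t)-R_t^*|&\leq2E\,\Xi+C\kappa/k.
\end{align*}

Now average over the first half of the data. By \eqref{meshbound}, $E\kappa\leq Cd,$ and by construction $1/k\leq2N^{-1/d}.$ This proves the first two bounds. The third follows from the first, because \eqref{regret} and Fubini's theorem give
\begin{align*}
\int(\hat\theta-\eta)^2\,dH=2\int_0^1\{R_t(\hat A_t)-R_t^*\}\,dt.
\end{align*}

\section*{Proof of Theorem \ref{thm:lower}}

The constructions follow those used for block decreasing densities \citep{BD} and for isotonic regression \citep{HWCS}. Let $G$ be uniform on $[0,1]^d,$ and let $f$ be a decreasing density on the cube with values in $[1/2,3/2].$ Then \eqref{order} holds, $\eta=1/(1+f),$ and $H$ has density at least $3/4$ on the cube. We take $f$ to be constant on the cells of the regular grid of order $k,$ and write $\lambda(c)=\sum_jc_j-d(k+1)/2.$

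We use Assouad's lemma in the following form \citep[Section 2.7]{Tsybakov}. Suppose a family of laws is indexed by $J$ bits, which determine $\eta$ on $J$ disjoint regions. Suppose that flipping one bit changes the law of an observation by at most $C/N$ in squared Hellinger distance. Suppose also that, for any decision, the losses incurred on a region under the two values of its bit add up to at least $\delta.$ Then the maximum risk is at least a universal positive multiple of $J\delta.$

\subsection*{The $L_1$ loss}

Let $k$ be the smallest even integer with $k^{d+2}\geq N.$ Arrange the cells in $J=k^d/2$ pairs, and let each bit assign opposite signs $\zeta_c=\pm1$ to the two cells of its pair. On cell $c,$ put
\begin{align*}
f=1-\frac{\lambda(c)}{dk}+\frac{\zeta_c}{2dk}.
\end{align*}
This is a decreasing density with values in $[1/2,3/2].$ Flipping a bit changes $f$ by $1/(dk)$ on two cells. The squared Hellinger distance is therefore at most $Ck^{-d-2}\leq C/N,$ and we may take $\delta=1/(Cdk^{d+1}).$ Then $J\delta\geq c_dN^{-1/(d+2)}.$

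\subsection*{The other losses}

Let $k\geq3$ be the smallest odd integer with $k^d\geq N.$ The middle layer $\{\lambda=0\}$ is the largest of the fewer than $dk$ level sets of $\lambda.$ It contains at least $\max(3,k^{d-1}/d)$ cells, and they are mutually incomparable. Put $f=3/2$ where $\lambda<0$ and $f=1/2$ where $\lambda>0.$ Pair the cells of the middle layer, setting $f=1$ on a leftover cell if there is one. Each bit assigns the values $1/2$ and $3/2$ to its pair in one of the two possible ways.

Again $f$ is a decreasing density, and now $J\geq k^{d-1}/(3d).$ Flipping a bit switches $\eta$ between $2/5$ and $2/3$ on two cells, at squared Hellinger distance at most $Ck^{-d}\leq C/N.$ These two values lie on opposite sides of $1/2.$ By \eqref{regret}, we may take $\delta=1/(Ck^d)$ for the excess risk as well as for squared error. Then $J\delta\geq c_dN^{-1/d}.$

\section*{Proof of Theorem \ref{thm:gini}}

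The first inequality holds because $\gamma(1_A)=G(A)-F(A).$ For the second, fix a score $s$ and put
\begin{align*}
T(x,y)=\sum_j\sign(y_j-x_j)-\sign\{s(y)-s(x)\}.
\end{align*}
We must show that $T(x,y)f(x)g(y)$ has a nonnegative integral. The dominating measure on pairs is unchanged when $x_j$ and $y_j$ are exchanged for any set of indices $j.$ Averaging over these exchanges, it suffices to show that $Tfg$ has a nonnegative sum over the pairs with $x\wedge y=a$ and $x\vee y=b,$ for each $a\leq b.$

Let $J=\{j:a_j<b_j\}.$ For $\sigma\subseteq J,$ let $z^\sigma$ agree with $b$ on $\sigma$ and with $a$ elsewhere, and write $\sigma^c=J\setminus\sigma.$ The pairs in question are $(z^{\sigma^c},z^\sigma).$ Define $\nu(\sigma)=f(z^{\sigma^c})g(z^\sigma)$ and $\bar\nu(\sigma)=\nu(\sigma^c).$ These two measures have the same total mass, which we may assume is positive. Two applications of \eqref{order} give
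\begin{align*}
\bar\nu(\sigma)\nu(\tau)&=f(z^\sigma)g(z^\tau)\cdot f(z^{\tau^c})g(z^{\sigma^c})\\
&\leq f(z^{\sigma\cap\tau})g(z^{\sigma\cup\tau})\cdot f(z^{(\sigma\cup\tau)^c})g(z^{(\sigma\cap\tau)^c})
=\bar\nu(\sigma\cap\tau)\,\nu(\sigma\cup\tau).
\end{align*}
So \eqref{ff} applies to $(\bar\nu,\nu)$ on $\{0,1\}^J.$ Taking $A=B'$ to be an upper set and $B=A'$ to be the whole cube shows that $\bar\nu(A)\leq\nu(A).$ This is Holley's inequality, and it gives $\sum\psi\,\bar\nu\leq\sum\psi\,\nu$ for every increasing $\psi.$

The function $\psi(\sigma)=|\sigma|-1\{s(z^\sigma)>s(z^{\sigma^c})\}$ is increasing for any score $s,$ because adding an element to $\sigma$ raises the first term by one and the indicator by at most one. Therefore
\begin{align*}
0\leq\sum_\sigma\{\psi(\sigma)-\psi(\sigma^c)\}\nu(\sigma)=\sum_\sigma T(z^{\sigma^c},z^\sigma)f(z^{\sigma^c})g(z^\sigma),
\end{align*}
as required.

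\section*{Proof of Corollary \ref{cor:test}}

When $F=G,$ the $W_i$ are independent and symmetric. Hoeffding's inequality, applied conditionally on $|W_1|,\ldots,|W_n|,$ bounds the rejection probability by $\alpha.$

Under the alternative, Theorem \ref{thm:gini} gives $\mu=EW_1\geq\epsilon.$ Let $v=EW_1^2.$ By the inequalities of Markov and Chebyshev, with probability at least $1-\beta,$
\begin{align*}
\sum_iW_i^2\leq2nv/\beta\qquad\text{and}\qquad\sum_iW_i\geq n\mu-(2nv/\beta)^{1/2}.
\end{align*}
On this event the test rejects provided that $n>(2/\beta)[1+\{2\log(1/\alpha)\}^{1/2}]^2\,v/\mu^2.$ Finally, $v/\mu^2\leq1+\mathrm{var}(W_1)/\epsilon^2.$

\end{document}
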